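\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\var}{\mathtt{var}}

\title{Sharp asymptotic lower bounds for estimating a Lipschitz-continuous function in Ornstein-Uhlenbeck noise by gradient ascent on a concave log-likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernardi, Lanconelli, Lauria and Per\c{c}in estimate the terminal value of a Lipschitz-continuous drift in Ornstein-Uhlenbeck noise by stochastic gradient ascent on a Gaussian log-likelihood, with a constant learning rate. Their mean square error has a minimum at a finite sample size and then rises to a plateau. We determine how far the minimum and the plateau can be lowered by changing the likelihood, asymptotically as the strength of mean-reversion $\theta$ grows. For a positive Lipschitz constant, no concave log-likelihood with learning rate at most the inverse of its maximal curvature improves the optimally tuned minimum, which is of order $\theta^{-4/3}$, even in the leading constant. The bound is uniform over likelihoods and sample sizes. The plateau can be lowered by the factor $\pi^2/(12\ln\theta)$ and no further, even among unimodal likelihoods with continuous, non-overshooting updates. A finite optimal sampling rate is therefore unavoidable for every accurate scheme of this kind. Without a shape assumption both bounds fail: for all values of the parameters we construct a non-concave log-likelihood whose high frequency error at the prescribed horizon is arbitrarily close to the minimax risk over all estimators.
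\end{abstract}

Key words and phrases: Ornstein-Uhlenbeck process, stochastic gradient ascent, score-driven filter, lower bound, play operator.

AMS 2020 classification: 62L20, 62C20, 60J60.

\section{Introduction and statement of the main results}

An estimator may lose accuracy when its data are collected too often. Instances are found in system identification \cite{Astrom}, in the estimation of volatility \cite{AMZ} and in the tracking of a drift by stochastic gradient ascent \cite{BLLP}. Our purpose is to find out how much of the result in \cite{BLLP} is due to the Gaussian likelihood used there, and how much to the gradient method itself.

As in \cite{BLLP}, the \emph{observation process} is
\begin{align}\label{model}
X_t:=m^{\star}(t)+Y_t,\quad t\in[0,1],
\end{align}
where
\begin{itemize}
\item the unknown drift satisfies $|m^{\star}(t)-m^{\star}(s)|\leq K|t-s|$;
\item $Y$ is the stationary solution of $dY_t=-\theta Y_tdt+\sigma dB_t$, with $\theta,\sigma>0$. Its variance is $v:=\frac{\sigma^2}{2\theta}$.
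\end{itemize}
Given a \emph{score function} $\psi:\mathbb{R}\to\mathbb{R}$, we estimate $m^{\star}(1)$ by the last term of
\begin{align}\label{scheme}
\hat m_1:=X_{\frac1N},\qquad \hat m_j:=\hat m_{j-1}+\psi\left(X_{\frac jN}-\hat m_{j-1}\right),\quad j\in\{2,...,N\}.
\end{align}
For $\psi=-\alpha(\ln p)'$ this is stochastic gradient ascent, with learning rate $\alpha$, on the log-likelihood $m\mapsto\ln p(X_{j/N}-m)$. We measure its performance by
\begin{align*}
\R(\psi,N):=\sup_{m^{\star}}\E\left[|\hat m_N-m^{\star}(1)|^2\right],
\end{align*}
the supremum being over all $K$-Lipschitz drifts.

The Gaussian score $\psi_\alpha(u):=\alpha u$, $0<\alpha\leq1$, gives simple exponential smoothing. In \cite{BLLP} the function $N\mapsto\R(\psi_\alpha,N)$ is computed. For $\alpha<1$ it starts from $v$, attains a smaller minimum, and returns to the plateau $v$ as $N\to\infty$. We study the minimum and the plateau over two classes $\mathcal{C}\subset\mathcal{U}$ which contain every $\psi_\alpha$:
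\begin{itemize}
\item $\mathcal{C}$ consists of the non-decreasing $1$-Lipschitz functions with $\psi(0)=0$. It covers every concave $\ln p$ with mode at zero and $L$-Lipschitz derivative, for $\alpha\leq 1/L$.
\item $\mathcal{U}$ consists of the continuous functions with $0\leq\psi(u)/u\leq1$ for $u\neq0$. Here $p$ is only unimodal, and the update never overshoots the new observation.
\end{itemize}

Recursions like \eqref{scheme} are known in econometrics as score-driven filters \cite{CKL}. Non-Gaussian scores are discussed in \cite[Remark 2.2]{BLL}, and upper bounds on the tracking error are given in \cite{LL} and \cite{DLOD}. The closest optimality results are those of \cite{NF}, \cite{BLLu} and \cite{LP}, where regular updating rules are compared through the variance of a limiting diffusion. That analysis makes it plausible that the Gaussian score is the best one for \eqref{model}. It does not bound an infimum over all scores, since these may vary with the asymptotic parameter and need not have a diffusion limit. Lower bounds up to constant factors are proved in \cite{SHW} for momentum methods and in \cite{Kh} for tracking under correlated noise. A bound valid for all estimators cannot give the constants below, because other estimators beat them (see Section \ref{illustration}).

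Our first result concerns the minimum.

\begin{theorem}\label{minimum}
Fix $K>0$ and $\sigma>0$. As $\theta\to\infty$,
\begin{align}\label{min formula}
\inf_{\psi\in\mathcal{C}}\,\inf_{N\geq1}\R(\psi,N)\;\sim\;\inf_{0<\alpha\leq1}\,\inf_{N\geq1}\R(\psi_\alpha,N)\;\sim\;3\left(\frac{K\sigma^2}{4\theta^2}\right)^{2/3}.
\end{align}
\end{theorem}

The second concerns the plateau. For $\psi\in\mathcal{U}$ define $a,b\in[0,\infty]$ by
\begin{align}\label{dead zone}
a:=\inf\{u>0:\psi(u)>0\},\qquad b:=\inf\{u>0:\psi(-u)<0\}.
\end{align}

\begin{theorem}\label{plateau}
For $\psi\in\mathcal{U}$ the limit $\R(\psi,\infty):=\lim_{N\to\infty}\R(\psi,N)$ exists and depends on $\psi$ only through $(a,b)$. It equals $v$ if $a=b=0$. For fixed $K>0$ and $\sigma>0$, as $\theta\to\infty$,
\begin{align}\label{plateau formula}
\inf_{\psi\in\mathcal{U}}\R(\psi,\infty)\;\sim\;\frac{\pi^2\sigma^2}{24\,\theta\ln\theta}.
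\end{align}
This value is asymptotically attained in $\mathcal{C}$, by $\psi(u)=\mathrm{sgn}(u)(|u|-w\sqrt v)_+$ with $w$ given by \eqref{width}.
\end{theorem}

The third shows what happens without a shape assumption. Let
\begin{align*}
\R^{\star}:=\inf_{N\geq1}\,\inf_F\,\sup_{m^{\star}}\E\left[|F(X_{\frac1N},...,X_1)-m^{\star}(1)|^2\right],
\end{align*}
where $F$ ranges over all Borel functions. Clearly $\R(\psi,N)\geq\R^{\star}$.

\begin{theorem}\label{universal}
For all $K\geq0$ and $\theta,\sigma,\varepsilon>0$ there is a Lipschitz-continuous $\psi$, with $\psi(u)=u$ for large $|u|$, such that
\begin{align*}
\limsup_{N\to\infty}\R(\psi,N)\leq\R^{\star}+\varepsilon.
\end{align*}
\end{theorem}

\begin{remark}\quad
\begin{itemize}
\item Fix $K>0$, $\sigma>0$ and $c<1$, and let $\theta$ be large. Suppose that some $\psi\in\mathcal{U}$ has, at some sample size, an error below $c$ times the right hand side of \eqref{plateau formula}. By Theorem \ref{plateau}, $N\mapsto\R(\psi,N)$ then attains its minimum, and does so only at finitely many $N$, all larger than one. In this sense the phenomenon of \cite{BLLP} holds for every accurate score in $\mathcal{U}$.
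\item In Theorem \ref{minimum} the score may depend on $N$. In Theorems \ref{plateau} and \ref{universal} it may depend on $K,\theta,\sigma$, but it is fixed as $N$ grows, as the learning rate is in \cite{BLLP}. Learning rates that vary with the step $j$ are not covered by the lower bounds.
\item The score of Theorem \ref{universal} is designed for the horizon $1$ and does not track the drift at earlier times. It marks the limits of the lower bounds and is not meant for practical use.
\end{itemize}
\end{remark}

Section \ref{illustration} illustrates the theorems on specific scores. Section \ref{static} treats a constant drift, and Section \ref{proofs} contains the proofs.

\section{Illustration of the results}\label{illustration}

With a small enough learning rate, the Huber and logistic scores belong to $\mathcal{C}$, and the Student score belongs to $\mathcal{U}$. All have $a=b=0$, so at high frequency they are no better than the single observation $X_1$. The class $\mathcal{C}$ also contains the implicit updates of \cite{DLOD} for any concave $\ln p$ with mode at zero and \emph{any} learning rate. Indeed, $u\mapsto u-\psi(u)$ is then a proximal map, which is non-decreasing and $1$-Lipschitz.

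The optimal score in Theorem \ref{plateau} ignores small prediction errors. It is the passive-aggressive update of \cite{PA}. We will see that at high frequency every score in $\mathcal{U}$ acts as the \emph{play operator} of hysteresis theory \cite{KP}, which reacts only to the extremes of the path. This explains the constant in \eqref{plateau formula}: the midrange of $n$ independent standard normal variables has variance asymptotic to $\pi^2/(24\ln n)$, see \cite[Chapter 28]{Cramer}.

To compare with $\R^{\star}$, take the triangular kernel, which is classical for Lipschitz classes \cite{DL}. The estimator $\frac2h\int_0^h(1-\frac sh)X_{1-s}\,ds$ has bias at most $Kh/3$ and variance at most $4\sigma^2/(3\theta^2h)$. Approximating it by Riemann sums and optimizing in $h$, we get for $K>0$ and large $\theta$
\begin{align*}
\R^{\star}\leq\left(\frac89\right)^{2/3}\cdot3\left(\frac{K\sigma^2}{4\theta^2}\right)^{2/3}.
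\end{align*}
Hence the score of Theorem \ref{universal} goes below both \eqref{min formula} and \eqref{plateau formula}.

\section{The static case $K=0$}\label{static}

For a constant drift the two lower bounds take a different form.

\begin{theorem}
Let $K=0$ and fix $\sigma>0$. As $\theta\to\infty$,
\begin{align}\label{static min}
\theta^2\inf_{\psi\in\mathcal{C}}\,\inf_{N\geq1}\R(\psi,N)\to\infty
\end{align}
and
\begin{align}\label{static plateau}
\inf_{\psi\in\mathcal{U}}\R(\psi,\infty)\sim\frac{\pi^2\sigma^2}{48\,\theta\ln\theta}.
\end{align}
\end{theorem}

As $N\to\infty$, the mean square error of the arithmetic mean tends to $\var(\int_0^1Y_tdt)\leq\sigma^2/\theta^2$, and that of the global maximum likelihood estimator is no larger. The plots in \cite[Section 3]{BLLP} show the difference between exponential smoothing and maximum likelihood shrinking as $\theta$ increases. By \eqref{static min} the \emph{ratio} of the errors nevertheless diverges, however the score in $\mathcal{C}$ and the sample size are chosen.

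\section{Proofs}\label{proofs}

\subsection{Normalization and Gaussian tools}

In Sections \ref{proof minimum} and \ref{proof plateau} we multiply time by $\theta$ and divide amplitudes by $\sqrt v$. This preserves $\mathcal{C}$ and $\mathcal{U}$. The horizon becomes $\theta$, and the noise $Y(s)$, which we extend to $s\in\mathbb{R}$, has covariance $e^{-|s-s'|}$. The sampling step, the Lipschitz constant and the risk become
\begin{align*}
\delta:=\frac\theta N,\qquad\kappa:=\frac{\sqrt2K}{\sigma\sqrt\theta},\qquad r:=\frac{\R}{v}.
\end{align*}
We write $Y_j:=Y(j\delta)$ for $j\in\mathbb{Z}$. If $\Sigma$ is the covariance matrix of $Y=(Y_0,...,Y_k)$, then $\|f\|^2:=f^{\top}\Sigma^{-1}f$ equals
\begin{align}\label{norm}
\frac{f_0^2+f_k^2}{2}+\sum_{j=1}^k\left[\tanh\tfrac\delta2\left(\frac{f_j+f_{j-1}}2\right)^2+\coth\tfrac\delta2\left(\frac{f_j-f_{j-1}}2\right)^2\right].
\end{align}
The likelihood ratio of $Y+f$ with respect to $Y$ has $p$-th moment $e^{p(p-1)\|f\|^2/2}$. We use four standard facts.
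\begin{itemize}
\item[(G1)] $|\E F(Y+f)-\E F(Y)|^2\leq(e^{\|f\|^2}-1)\var F(Y)$. This is the inequality of \cite{CR}.
\item[(G2)] If $0\leq Q\leq1$ and $\E Q(Y)>0$, then
$$\left|\sqrt{-\ln\E Q(Y+f)}-\sqrt{-\ln\E Q(Y)}\right|\leq\|f\|/\sqrt2.$$
This form of the Harnack inequality of \cite{Wang} follows by optimizing in $p>1$ the H\"older bound $\E Q(Y+f)\leq(\E Q(Y))^{1-1/p}e^{(p-1)\|f\|^2/2}$.
\item[(G3)] Two non-negative, coordinatewise non-decreasing functions of $Y$ are non-negatively correlated, because $\Sigma$ has non-negative entries \cite{Pitt}. The same holds for two non-increasing functions.
\item[(G4)] The total variation distance between the joint law of $\{Y(s)\}_{s\leq0}$, $\{Y(s)\}_{s\geq L}$ and the product of its marginals vanishes as $L\to\infty$. Moreover, by the Hermite expansion, $\mathtt{cov}(g(Y(0)),g(Y(s)))\leq e^{-|s|}\var\, g(Y(0))$.
\end{itemize}

\subsection{Proof of Theorem \ref{minimum} and of formula \eqref{static min}}\label{proof minimum}

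Set $\rho:=\kappa^{1/3}$ if $K>0$ and $\rho:=\theta^{-1/2}$ if $K=0$. We must show that $\inf r/\rho^2$ tends to $3\cdot2^{-2/3}$ in the first case and to infinity in the second.

For the upper bound with $K>0$, take $\alpha=1-e^{-\lambda\delta}$ with $\lambda=2^{1/3}\rho^2$. As $N\to\infty$, the weights of the estimator converge to the density $\lambda e^{-\lambda s}$ at lag $s\in[0,\theta]$, plus a mass $e^{-\lambda\theta}$ at lag $\theta$. In the limit the bias is at most $\kappa/\lambda$ and the standard deviation is at most $\sqrt\lambda+e^{-\lambda\theta}$. The risk is thus at most $(3\cdot2^{-2/3}+o(1))\rho^2$.

For the lower bounds, consider a sequence of triples $(\theta,\psi,N)$ with $\theta\to\infty$ and $\psi\in\mathcal{C}$, along which $r/\rho^2$ converges and
\begin{align}\label{hyp}
r\leq C_0\rho^2.
\end{align}
Limits and the word ``eventually'' refer to this sequence, and we pass to subsequences freely. The idea is that \eqref{hyp} alone forces the \emph{mean} of the estimator to respond to the drift as exponential smoothing does.

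For $i\leq j$, let $\Phi_{i,j}(z;y)$ be the state of the recursion started from $z$ and fed with $y_{i+1},...,y_j$. We omit $y$ when $y=Y$. Since $\psi\in\mathcal{C}$, this function is non-decreasing in all its arguments, lies between their minimum and their maximum, and satisfies
\begin{align}\label{equiv}
\Phi_{i,j}(z+c;y+c)=\Phi_{i,j}(z;y)+c.
\end{align}
It is therefore $1$-Lipschitz in $(z,y)$ for the maximum norm. We call a sequence of random variables $Z$ \emph{controlled}, with constant $C$, if $\limsup\P(|Z|>M)\leq C/M^2$ for all $M>0$.

\textbf{Step 1: $\delta$ is bounded.} Suppose $\delta\to\infty$. Compare the zero drift with the admissible drift $f$ equal to $(M\rho-\kappa s)_+$ at lag $s$ from the horizon. It has $O(1+\rho^{-2}\delta^{-1})$ non-zero sampled values, so $\|f\|\to0$ by \eqref{norm}. By (G1), the two means of $\hat m_N$ differ by $o(\rho)$. Each bias is at most $\sqrt{C_0}\rho$, which is impossible for $M>2\sqrt{C_0}$.

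We may therefore choose integers $n\geq(\rho^2\delta)^{-1}$ such that $n\rho^2\delta\to1$ and every fixed power of $2$ eventually divides $n$. For dyadic rationals $s\leq t$ we set
\begin{align*}
\varphi_{s,t}(z):=\rho^{-1}\Phi_{sn,tn}(\rho z).
\end{align*}

\textbf{Step 2: an a priori bound.} We claim that there is $C_1$ such that, for all $A,M>0$,
\begin{align}\label{apriori}
\limsup\,\max_{0\leq j\leq An}\P(|\Phi_{0,j}(0)|>M\rho)\leq C_1/M^2.
\end{align}
Under the zero drift the estimator is $\Phi_{1,N}(Y_1)$. By monotonicity and (G3),
$$C_0\rho^2\geq\P(Y_1\geq1)\,\E[\Phi_{1,N}(1)_+^2],$$
and similarly for the negative part of $\Phi_{1,N}(-1)$. Hence
\begin{align}\label{xi}
\xi:=\sup_{|z|\leq1}|\Phi_{1,N}(z)|\quad\mbox{satisfies}\quad\E[\xi^2]\leq C\rho^2.
\end{align}
Moreover $|\Phi_{1,N}(z)|\leq(|z|-1)_++\xi$ for all $z$.

Let $k:=\lceil1/\rho\rceil$ and $J:=(2k+1)(N-1)$. The map $\Phi_{j-J,j}$ is a composition of $2k+1$ maps distributed as $\Phi_{1,N}$. Outside an event of probability $O(k\rho^2)=o(1)$, the first $2k$ of them have $\xi\leq\frac12$, and together they send $[-k,k]$ into $[-1,1]$. Next, $|\Phi_{-J,j-J}(0)|$ is at most the maximum of $|Y|$ over an interval of length $O(\rho^{-2})$. This is at most $k$ with probability tending to one, since $\max_{[0,1]}|Y|$ has a finite fourth moment.

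Consequently $|\Phi_{-J,j}(0)|\leq\xi_j$ with probability tending to one, uniformly in $0\leq j\leq An$, where $\xi_j$ is distributed as $\xi$. The Lipschitz property gives $|\Phi_{0,j}(0)|\leq|\Phi_{-J,j}(0)|+|\Phi_{-J,0}(0)|$, and \eqref{apriori} follows from \eqref{xi}.

\textbf{Step 3: $\psi(u)=o(\rho\delta)$ for every fixed $u$.} By symmetry it suffices to exclude that $\psi(u)\geq c\rho\delta$ along a subsequence, for some $u,c>0$. In that case $g:=\min\{\psi_+/(\rho\delta),c\}$ rises from $0$ to $c$ on $[0,u]$, and the increments of $\psi$ dominate those of $\rho\delta g$.

Fix $x\in(0,1)$ and let $j:=\lceil1/(x^2\delta)\rceil$. For $i\leq j$ put $z_i:=\Phi_{0,i}(0)$ and $z_i':=\Phi_{0,i}(0;Y+4x)$. The constant shift $4x$ of $j$ observations has squared norm at most $24$. By \eqref{apriori} and the Cauchy-Schwarz inequality, $z_i$ and $z_i'$ tend to zero in probability, uniformly in $i$. For the same reason there is $M$, independent of $x$, such that eventually
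\begin{align}\label{small response}
\P(z_j'-z_j>M\rho)\leq\tfrac14.
\end{align}
Since $z_i'-z_i\leq4x$, all terms of
$$z_j'-z_j=\sum_{i=1}^j\left[\psi(Y_i+4x-z_{i-1}')-\psi(Y_i-z_{i-1})\right]$$
are non-negative. Keep those with $|z_{i-1}|,|z_{i-1}'|\leq x$. As $g$ and $j\delta$ are bounded, we obtain
\begin{align*}
\frac{z_j'-z_j}{\rho}\geq U-o_{\P}(1),\qquad U:=\delta\sum_{i=1}^j\left[g(Y_i+3x)-g(Y_i+x)\right].
\end{align*}
Each summand has mean at least $2xc$ times the minimum of the normal density on $[-3,u]$. Thus $\E U\geq c'/x$ with $c'>0$ independent of $x$. By (G4), $\var\,U\leq c\,\delta\coth(\delta/2)\,\E U$, and $\delta\coth(\delta/2)$ is bounded. For small $x$, Chebyshev's inequality contradicts \eqref{small response}.

\textbf{Step 4: contraction over one block.} Let $h$ be a negative power of $2$ and write $\varphi:=\varphi_{0,h}$. Let $1-Q(y)\in[0,1]$ be the upper right derivative of $\Phi_{0,hn}(\cdot\,;y)$ at zero, and put $q(z):=\E Q(Y-\rho z)$. By \eqref{equiv}, $\E[\varphi(z')-\varphi(z)]=\int_z^{z'}(1-q)$. The constant shift $\rho$ of $hn$ observations has squared norm at most $h/2+o(1)$. So by (G2), eventually
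\begin{align}\label{harnack}
q\equiv0\quad\mbox{or}\quad z\mapsto\sqrt{-\ln q(z)}\ \mbox{ is $\sqrt h$-Lipschitz}.
\end{align}
We claim that if $Z,Z'$ are tight sequences of functions of $\{Y_i\}_{i\leq0}$, and $|Z'-Z|$ is bounded by a constant, then
\begin{align}\label{block}
\E[\varphi(Z')-\varphi(Z)]=\E\int_Z^{Z'}(1-q(z))\,dz+o(1).
\end{align}
Fix $L$, and let $\tilde\varphi$ be defined as $\varphi$ but skipping the first $\lfloor L/\delta\rfloor$ observations. Those observations move a state in $[-1,1]$ by at most $(L/\delta)\max_\pm|\psi(\pm2B)|$, where $B:=1+\max_{[0,L]}|Y|$. By Step 3, $\sup_{|z|\leq1/\rho}|\varphi(z)-\tilde\varphi(z)|\to0$ in probability. The difference on the left of \eqref{block} is bounded. We may therefore replace $\varphi$ by $\tilde\varphi$, then replace $\tilde\varphi$ by a copy independent of $(Z,Z')$, and then restore the skipped observations in that copy. The first and third operations cost $o(1)$. By (G4), the cost of the second vanishes as $L\to\infty$. This proves \eqref{block}. By stationarity it applies to every block $\varphi_{ih,(i+1)h}$.

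By a diagonal extraction we may assume that $q(0)\to q_h$ for every $h$. Define
$$\ell:=\liminf_{h\to0}q_h/h.$$

\textbf{Step 5: $\ell$ is finite.} Suppose not, and fix $M,B>0$ and a dyadic $s>0$. By \eqref{harnack}, for small $h$ we eventually have $q\geq Mh$ on $[-B-1,B+1]$. Put $\Delta_i:=\varphi_{0,ih}(1)-\varphi_{0,ih}(0)\in[0,1]$. Then \eqref{block} and \eqref{apriori} give
\begin{align*}
\E\Delta_{i+1}\leq\E\Delta_i-Mh\left(\E\Delta_i-C_1/B^2\right)+o(1).
\end{align*}
Hence $\limsup\E[\varphi_{0,s}(1)-\varphi_{0,s}(0)]\leq e^{-Ms}+C_1/B^2$. As $M$ and $B$ are arbitrary, $\varphi_{0,s}(1)-\varphi_{0,s}(0)\to0$ in probability.

On the other hand, $\varphi_{0,s}(1)=1+\rho^{-1}\Phi_{0,sn}(0;Y-\rho)$. By (G1), for small $s$ its law is eventually within $O(\sqrt s)$ of the law of $1+\varphi_{0,s}(0)$ in total variation. A limit law of $\varphi_{0,s}(0)$ is thus within $O(\sqrt s)$ of its own unit translate, so it gives mass $O(\sqrt s)$ to every interval $(x,x+1]$. For small $s$ this contradicts \eqref{apriori}.

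\textbf{Step 6: linear response.} Let $A>0$ be dyadic, $d\in\mathbb{R}$ and $f\in C([0,A])$. Let $Z$ be a controlled sequence of functions of $\{Y_i\}_{i\leq0}$. We claim that
\begin{align}\label{response}
&\E\left[\rho^{-1}\Phi_{0,An}\big(\rho(Z+d);Y+\rho f(\cdot/n)\big)-\varphi_{0,A}(Z)\right]\to e^{-\ell A}d+\Lambda(f),\\
&\mbox{where}\quad\Lambda(f):=\int_0^A\ell e^{-\ell(A-s)}f(s)\,ds.\nonumber
\end{align}
Take $h$ small, in a sequence along which $q_h/h\to\ell$. Eventually $q(0)\leq(\ell+1)h=:e^{-x_h^2}$, with $x_h>0$. From \eqref{harnack} and the mean value theorem for $x\mapsto e^{-x^2}$ we get
\begin{align*}
|q(z)-q(0)|&\leq Cx_hh^{7/6}&&\mbox{for }|z|\leq h^{-1/3},\\
q(z)\leq e^{-9x_h^2/16}&\leq h^{1/2}&&\mbox{for }|z|\leq x_h/(4\sqrt h),
\end{align*}
while $q\leq1$ everywhere. The variables $Z_i:=\varphi_{0,ih}(Z)$ satisfy $|Z_i|\leq|Z|+|\varphi_{0,ih}(0)|$, so they are controlled with a constant independent of $i$ and $h$. For any fixed $D$ it follows that
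\begin{align}\label{error}
\limsup\E\sup_{|z-Z_i|\leq D}|q(z)-\ell h|\leq|q_h-\ell h|+C\left(x_hh^{7/6}+h^{1/2}h^{2/3}+\frac{h}{x_h^2}\right).
\end{align}
The right hand side is $h\epsilon_h$, where $\epsilon_h\to0$ as $h\to0$.

Replace $f$ on $(ih,(i+1)h]$ by $f_i:=f(ih)$. This changes the left hand side of \eqref{response} by at most the modulus of continuity of $f$ at $h$. Let $Z_i+\Delta_i$ be the perturbed state after $i$ blocks, divided by $\rho$. Then $\Delta_0=d$ and $|\Delta_i|\leq|d|+\max|f|$. By \eqref{equiv},
$$\Delta_{i+1}=f_i+\varphi_{ih,(i+1)h}(Z_i+\Delta_i-f_i)-\varphi_{ih,(i+1)h}(Z_i).$$
Now \eqref{block} and \eqref{error} yield
\begin{align*}
\E\Delta_{i+1}=(1-\ell h)\E\Delta_i+\ell hf_i+O(h\epsilon_h)+o(1).
\end{align*}
We iterate $A/h$ times, pass to the limit along the sequence, and then let $h\to0$. This gives \eqref{response}.

\textbf{Step 7: conclusion for $K=0$.} Here $n\geq N$. The distance between two trajectories fed with the same data does not increase. Hence \eqref{response}, with $Z=0$ and $f=0$, gives for every $M>0$
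\begin{align*}
\liminf\rho^{-1}\E[\Phi_{1,N}(\rho M)-\Phi_{1,N}(0)]\geq\lim\E[\varphi_{0,1}(M)-\varphi_{0,1}(0)]=e^{-\ell}M.
\end{align*}
By \eqref{xi}, the left hand side is bounded independently of $M$. So no sequence satisfies \eqref{hyp}, which proves \eqref{static min}.

\textbf{Step 8: conclusion for $K>0$.} Now $N/n\to\infty$. Fix a dyadic $A>0$ and shift the indices so that the last observation has index $An$. Let $\rho Z$ be the state of the scheme at index $0$ under the zero drift. It is a non-decreasing function of $Y$, and the estimator is $\rho\varphi_{0,A}(Z)$. By (G3),
$$C_0\geq\P(Z\geq M)\,\E[\varphi_{0,A}(M)_+^2].$$
Also $\varphi_{0,A}(M)-\varphi_{0,A}(0)\leq\varphi_{0,A}(M)_++\min\{|\varphi_{0,A}(0)|,M\}$. Using \eqref{apriori}, and \eqref{response} with initial state zero, we find
$$\liminf\E[\varphi_{0,A}(M)_+]\geq e^{-\ell A}M-2\sqrt{C_1}.$$
These two inequalities and their mirror images show that $Z$ is controlled.

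For continuous $f$ with $f(0)=0$, let $\rho V(f)$ be the estimator under the drift equal to $\rho f(j/n)$ at indices $j\geq0$ and to zero before. By \eqref{response}, $\E V(f)-\E V(0)\to\Lambda(f)$. The drifts given by $f_\pm(s):=\pm s$ are admissible, because $\rho/n\leq\kappa\delta$. Their normalized biases $\E V(f_\pm)\mp A$ differ in the limit by
$$2(A-\Lambda(f_+))=2\int_0^Ae^{-\ell s}ds.$$
To bound the variances, take a non-zero $g\in C^1([0,A])$ with $g(0)=0$. By \eqref{norm}, $\limsup\|\rho g(\cdot/n)\|^2\leq\frac12\int_0^Ag^2$. We apply (G1) to the perturbation $\epsilon g$ of $f_\pm$ and then let $\epsilon\to0$. This gives
$$\liminf\var\,V(f_\pm)\geq\frac{2\Lambda(g)^2}{\int_0^Ag^2}.$$
The supremum of the right hand side over $g$ is $2\int_0^A\ell^2e^{-2\ell s}ds$. Choosing the sign with the larger absolute bias, we conclude that
\begin{align*}
\lim\frac r{\rho^2}\geq\left(\int_0^Ae^{-\ell s}ds\right)^2+\ell\left(1-e^{-2\ell A}\right).
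\end{align*}
The number $\ell$ does not depend on $A$. Letting $A\to\infty$ shows that $\ell>0$ and that $\lim r/\rho^2\geq\ell^{-2}+\ell\geq3\cdot2^{-2/3}$. \qed

\subsection{Proof of Theorem \ref{plateau} and of formula \eqref{static plateau}}\label{proof plateau}

Let $\nu:=\min\{\theta,1/\kappa\}$. Then $\ln\nu\sim\frac12\ln\theta$ if $K>0$, and $\nu=\theta$ if $K=0$. Both \eqref{plateau formula} and \eqref{static plateau} state that the least normalized limit risk is asymptotic to $\pi^2/(24\ln\nu)$.

\textbf{Step 1: the high frequency limit.} The appearance of play operators as limits of fast relaxation is familiar for differential equations, see \cite{Krejci}. Formula \eqref{play} below is a version of the explicit two-sided Skorokhod map of \cite{KLRS}. We derive directly what we need.

Denote the observations by $\chi_1,...,\chi_N$ and fix $\epsilon>0$. If $a<\infty$, continuity of $\psi$ provides $a'>a$ and $\gamma>0$ such that $a'+\gamma\leq a+\epsilon$, $\psi\geq\gamma$ on $[a',a'+\gamma]$ and $\psi\leq\epsilon$ on $[0,a'+\gamma]$. Suppose that $|\chi_j-\chi_{j-1}|\leq\gamma$ for all $j$. By induction $\chi_j-\hat m_j\leq a'$ for all $j$, since the next prediction error $u$ is then at most $a'+\gamma$ and so $u-\psi(u)\leq a'$. The estimate increases only if $u\in(a,a'+\gamma]$, and then by at most $\epsilon$. Together with the mirror argument, this gives for sufficiently small increments
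\begin{align*}
\chi_j-a-\epsilon&\leq\hat m_j\leq\max\{\hat m_{j-1},\chi_j-a+\epsilon\},\\
\min\{\hat m_{j-1},\chi_j+b-\epsilon\}&\leq\hat m_j\leq\chi_j+b+\epsilon.
\end{align*}
The first line is trivial if $a=\infty$, and the second if $b=\infty$. Another induction gives $|\hat m_j-p_j|\leq\epsilon$, where $p_1:=\chi_1$ and $p_j$ is the projection of $p_{j-1}$ on $[\chi_j-a,\chi_j+b]$.

We now reverse time, which preserves the law of $Y$, and subtract the terminal value of the drift. The observed path becomes $x(s)=Y(s)+d(s)$, $s\in[0,\theta]$, with $|d(s)|\leq\kappa s$. Unrolling the projections shows that the estimation error converges, as $N\to\infty$, to
\begin{align}\label{play}
\mathcal{E}:=\max\Big\{\min\big\{x(\theta),\,b+\min_{[0,\theta]}x\big\},\ \sup_{s\leq\theta}\min\big\{x(s)-a,\,b+\min_{[0,s]}x\big\}\Big\}.
\end{align}
For each noise path the convergence is uniform in the drift, and the errors are bounded by $\max_{[0,\theta]}|Y|+\kappa\theta$. So the normalized risk converges to $r_\infty:=\sup_{m^{\star}}\E[\mathcal{E}^2]$. Note that
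\begin{align}\label{tube}
Y(0)-a\leq\mathcal{E}\leq Y(0)+b,
\end{align}
whence $r_\infty=1$ if $a=b=0$.

We will use the scale function $S(y):=\int_0^ye^{u^2/2}du$. The probability that $Y$, started at $y$, leaves $(z-w,z+w)$ at the top is
\begin{align*}
H(y,z):=\frac{S(y)+S(w-z)}{S(w+z)+S(w-z)},\quad|y-z|\leq w,
\end{align*}
extended by $0$ and $1$ outside that range. It is non-decreasing in $y$ and non-increasing in $z$. Since $S(u)\sim e^{u^2/2}/u$, for fixed $y$ and $t$ we have
\begin{align}\label{logistic}
\lim_{w\to\infty}H(y,t/w)=\Gamma(t):=\frac1{1+e^{2t}},\qquad\int_0^\infty4t\,\Gamma(t)\,dt=\frac{\pi^2}{12}.
\end{align}

\textbf{Step 2: the lower bound.} Consider a sequence with $\theta\to\infty$ and $r_\infty=O(1/\ln\nu)$. Under any choice of drifts $\mathcal{E}\to0$ in probability, so $a,b\to\infty$ by \eqref{tube}.

Take first $d(s)=-\kappa s$. By \eqref{play}, $\mathcal{E}>-1$ requires that $Y(\theta)>-1$ or that $Y(s)>a-1+\kappa s$ for some $s\leq\theta$. Apply the Gaussian concentration inequality to the maximum of $Y$ on each unit interval. With an absolute constant $C$, the second event has probability at most
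$$\sum_{0\leq k\leq\theta}e^{-(a-C+\kappa k)^2/2}\leq(1+\nu)e^{-(a-C)^2/2}.$$
This probability must stay away from zero, so $a\leq\sqrt{2\ln\nu}+O(1)$. The same holds for $b$. Thus
\begin{align}\label{w bound}
w:=\frac{a+b}2\leq\sqrt{2\ln\nu}+O(1).
\end{align}

Take now the zero drift and put $c:=(b-a)/2$. Let $\tau_z$ be the exit time of $Y$ from $(z-b,z+a)=(z-c-w,z-c+w)$. By \eqref{play}, up to a null set, $\mathcal{E}>z$ holds exactly when $Y$ exits at the top by time $\theta$, or when $\tau_z>\theta$ and $Y(\theta)>z$. For bounded $z$ we claim that
\begin{align}\label{mixture}
\P(\mathcal{E}>z)=H(0,z-c)\,\P(\tau_z\leq\theta)+\P(Y(0)>z)\,\P(\tau_z>\theta)+o(1).
\end{align}
Indeed, by the Markov property the first alternative has probability
$$\E H(Y(0),z-c)-\E\left[H(Y(\theta),z-c)\mathbf{1}_{\{\tau_z>\theta\}}\right].$$
Since $a,b\to\infty$, we have $H(y,z-c)-H(0,z-c)\to0$ uniformly for bounded $y$. This gives the first term. For the second, $\P(\theta-L<\tau_z\leq\theta)\to0$ for each fixed $L$. By (G4), the event $\{\tau_z>\theta\}$ is then asymptotically independent of $Y(\theta)$.

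If $c\geq\epsilon>0$ along a subsequence, then $H(0,\epsilon-c)\geq\frac12$, and \eqref{mixture} keeps $\P(\mathcal{E}>\epsilon)$ away from zero. This is impossible, and by symmetry $c\to0$.

Apply \eqref{mixture} with $z=c+t/w$. The probability $\P(\tau_z>\theta)$ is an even function of $t$, and $\P(Y(0)>z)\to\frac12$. By \eqref{logistic}, the function $\Pi(t):=\P(w(\mathcal{E}-c)>t)$ satisfies
$$\Pi(t)+\Pi(-t)\to1\quad\mbox{and}\quad\liminf\Pi(t)\geq\Gamma(t),\qquad t\geq0.$$
By \eqref{w bound}, $w\mathcal{E}$ is bounded in $L^2$. Since $\Pi(0)\to\frac12$, the sequence $wc$ is bounded. Along a subsequence $wc\to c_0$, and $w(\mathcal{E}-c)$ converges in law to a symmetric variable $\zeta$ with $\P(\zeta>t)\geq\Gamma(t)$ for $t>0$. Fatou's lemma and \eqref{logistic} give
$$\liminf w^2r_\infty\geq\E[(\zeta+c_0)^2]\geq\E[\zeta^2]\geq\frac{\pi^2}{12}.$$
With \eqref{w bound}, this proves the lower bound.

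\textbf{Step 3: the upper bound.} For large $\theta$ let $a=b=w$, where
\begin{align}\label{width}
w^2:=2\ln\nu-10\ln\ln\nu,\qquad\nu=\min\left\{\theta,\frac{\sigma\sqrt\theta}{\sqrt2K}\right\}.
\end{align}
Put $L:=\nu/\ln\nu\leq\theta$ and $\eta:=1/\ln\nu$. For every drift, $|d|\leq\eta$ on $[0,L]$. If $Y$ leaves $(z-w,z+w)$ at the bottom by time $L$, then $\mathcal{E}\leq z+\eta$ by \eqref{play}. Writing $\tau^-$ for the first time at which $Y\leq-w$, we get for $z\geq0$
\begin{align}\label{tail}
\P(\mathcal{E}>z+\eta)\leq\E H(Y(0),z)+\P(\tau^->L).
\end{align}
Starting from $y>-w$, the mean of $\tau^-$ is
$$\int_{-w}^ye^{u^2/2}\int_u^\infty e^{-t^2/2}dt\,du\leq\sqrt{2\pi}\,(S(w)+|y|).$$
Also $S(u)\leq\int_0^ue^{ut/2}dt\leq2e^{u^2/2}/u$ for $u>0$. By Markov's inequality, $\P(\tau^->L)=O((\ln\nu)^{-4})$.

The same bound on $S$ reads $S'(u)/S(u)\geq u/2$. Hence $H(w,z)\leq2S(w)/S(w+z)\leq2e^{-wz/2}$ for $0\leq z\leq w$. By monotonicity in $z$,
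$$\E H(Y(0),z)\leq\P(Y(0)>w)+H(w,z)\leq3e^{-wz/4},\quad0\leq z\leq2w.$$
We integrate \eqref{tail} against $2z\,dz$ on $[0,2w]$, and use $\mathcal{E}\leq Y(0)+w$ beyond $2w$. Dominated convergence and \eqref{logistic} give, uniformly in the drift,
$$w^2\,\E[(\mathcal{E}-\eta)_+^2]\leq\frac{\pi^2}{24}+o(1).$$
The same holds for $-\mathcal{E}$. Since $w\eta\to0$ and $w^2\sim2\ln\nu$, we obtain $r_\infty\leq(1+o(1))\pi^2/(24\ln\nu)$. \qed

\subsection{Proof of Theorem \ref{universal}}

We return to the time interval $[0,1]$ and scale amplitudes so that $\sigma=1$. With $T(u):=u-\psi(u)$, the residuals $u_j:=X_{j/N}-\hat m_j$ satisfy
\begin{align}\label{residual}
u_1=0,\qquad u_j=T\left(u_{j-1}+X_{\frac jN}-X_{\frac{j-1}N}\right).
\end{align}
We choose $T$ so that \eqref{residual} runs a finite automaton. It is known that piecewise linear maps \cite{KCG} and gradient methods \cite{AS} can simulate computations. Here the state is a single number which is perturbed at every step, and $N$ is unknown. The automaton will measure time by counting the oscillations of the noise.

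\textbf{Step 1: the estimator to be imitated.} By the Hunt-Stein theorem for translations \cite{Kiefer}, the minimax mean square error is unchanged if one considers only estimators with $F(x+c)=F(x)+c$ for constant $c$. So for some $k\geq2$ there is an estimator
$$X_1-G(D),\qquad D:=\left(X_{\frac ik}-X_1\right)_{1\leq i<k},$$
with maximal risk below $\R^{\star}+\varepsilon$. The Gaussian vector $D$ has a fixed non-singular covariance, and its mean ranges over a polytope. By convexity of the exponential, its density is at most a constant times the sum of the densities at the vertices. Approximating $G$ in $L^2$ of this sum, we may assume that $G$ is continuous with compact support. Let $B\geq1$ be an integer with $|G|\leq B$. Since $\hat m_N=X_1-u_N$, it suffices to make
\begin{align}\label{goal}
\limsup_{N\to\infty}\,\sup_{m^{\star}}\E\left[|u_N-G(D)|^2\right]
\end{align}
arbitrarily small.

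We have $dX_t=\beta_tdt+dB_t$ with $|\beta_t|\leq K+\theta\max_{[0,1]}|Y|$. Thus $\int_0^1\beta_t^2dt$ has a small exponential moment, bounded uniformly in $m^{\star}$. Girsanov's theorem and H\"older's inequality provide $C,c>0$ such that
\begin{align}\label{wiener}
\sup_{m^{\star}}\P(A)\leq C\,\mathbb{W}(A)^c
\end{align}
for every event $A$ determined by $\{X_t-X_0\}_{t\leq1}$. Here $\mathbb{W}$ is the measure under which $X-X_0$ is a standard Brownian motion, which we extend beyond time $1$.

\textbf{Step 2: construction of $T$.} Fix a small $h>0$ and put $n_i:=\lfloor(i/k-\sqrt h)/h^2\rfloor$ for $i\leq k$. Consider a sequence of signs with partial sums $s_n$. Its \emph{record} after $n<n_k$ signs is $(n,s_{n\wedge n_1},...,s_{n\wedge n_k})$. A record and the next sign determine the next record, and there are at most $(3/h^2)^{k+1}$ records. After the last sign they determine instead the \emph{output}
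$$g:=G\big((hs_{n_i}-hs_{n_k})_{i<k}\big),$$
which we replace by $h^{1/8}$ if $|g|<h^{1/8}$.

To each record we assign a \emph{cell}, a closed interval of length $2h$. The cell of the initial record is centred at $0$, and the others at $B+3,B+4,...$. Let $T$ be the identity on the cells and on the \emph{final zone} $\{2h\leq|u|\leq B+2\}$.

Let $M\geq2$ and $\eta\in(0,\frac12)$ be chosen later, and put $\gamma:=h/(4M)$. Let $d$ be the right endpoint of a cell. Let $d'$ be the centre of the next cell after the sign $+1$, or the output if that sign is the last one. We set
\begin{align*}
T(d+x):=\begin{cases}d+Mx,&0\leq x\leq\gamma,\\ d',&(1+\eta)\gamma\leq x\leq2M\gamma.\end{cases}
\end{align*}
At left endpoints we use the mirror definition, with the sign $-1$. Let $R$ be one plus the largest centre. We set $T(u):=0$ for $|u|\geq R$ and interpolate linearly on the remaining intervals. Then $\psi(u)=u-T(u)$ is Lipschitz-continuous and equals $u$ for $|u|\geq R$. Moreover $|T|\leq R$, where $R$ is bounded by a polynomial in $1/h$ and does not depend on $M$ or $\eta$.

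\textbf{Step 3: passage between cells.} We work under $\mathbb{W}$. Started at the centre of a cell, the residual is a Gaussian random walk until the argument of $T$ leaves the cell, say to the right, by an amount $x_0=N^{-1/2}\Omega$. The overshoot of a standard Gaussian random walk over a high level converges in law to a positive finite variable, by the renewal theorem for ladder heights \cite[Chapters XI, XII and XVIII]{Feller}. Applying this to the two endpoints shows that $\Omega$ and $1/\Omega$ are tight as $N\to\infty$.

Write the following increments of $X$ as $N^{-1/2}\zeta_i$. The $\zeta_i$ are independent standard normal variables, independent of $\Omega$. As long as the excess over $d$ stays in $[0,\gamma]$, it follows $x_{j+1}=Mx_j+N^{-1/2}\zeta_{j+1}$. Thus
$$x_j=M^jN^{-1/2}V_j,\qquad V_j:=\Omega+\sum_{i=1}^jM^{-i}\zeta_i.$$
For large $M$, the event $\sum_iM^{-i}|\zeta_i|\leq\Omega/2$ has probability as close to one as we wish, for all large $N$. On this event the $x_j$ are positive. The first index $j^*$ with $x_{j^*}>\gamma$ is then of exact order $\ln N$ in probability, and
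$$x_{j^*}\leq M\gamma+o_{\mathbb{W}}(1),\qquad x_{j^*}=M^{j^*}N^{-1/2}V_\infty(1+o_{\mathbb{W}}(1)).$$
Up to an event of vanishing probability, the residual is therefore sent exactly to $d'$ unless
$$V_\infty\in\bigcup_{j\in\mathbb{Z}}\gamma N^{1/2}M^{-j}\,[1-\eta,1+2\eta].$$
This set meets $(0,L]$ in Lebesgue measure $O(L\eta)$, uniformly in $N$. The variable $V_\infty$ is tight and has a density bounded by $M$. So this last event is also as unlikely as we wish when $\eta$ is small.

Given $h$, we can thus choose $M$, and then $\eta$, so that for all large $N$ the $n_k$ passages all succeed with probability at least $1-e^{-1/h}$.

\textbf{Step 4: conclusion.} Let $t_n$ be the time at which the $n$-th passage is completed. A successful passage lasts $O_{\mathbb{W}}(\ln N)$ steps after the exit from the cell. Hence, on the event of success, $X_{t_n}-X_0=hs_n+o_{\mathbb{W}}(1)$ as $N\to\infty$.

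By the strong Markov property, the successive exit times from the cells agree, up to the first failure, with a sequence of independent copies of the first one. Each copy converges in law to $h^2$ times the exit time of a Brownian motion from $(-1,1)$. The latter has mean one and an exponential moment. By Chernoff's inequality, for large $N$,
$$\left|t_{n_i}-\left(\tfrac ik-\sqrt h\right)\right|\leq\tfrac12\sqrt h,\quad i\in\{1,...,k\},$$
outside an event of probability at most $Ce^{-c/h}$. Outside a further event of probability at most $Ce^{-ch^{-1/4}}$, the oscillation of $X$ is at most $\frac12h^{1/8}$ on every subinterval of $[0,1]$ of length $2\sqrt h$. Here and below $C,c>0$ do not depend on $h$.

When none of these exceptional events occurs, the output $g$ is reached at a time in $[1-2\sqrt h,1)$. Since $h^{1/8}\leq|g|\leq B$, the residual then stays in the final zone up to time $1$, and $|u_N-g|\leq\frac12h^{1/8}$. Moreover, up to an event of vanishing probability, $|hs_{n_i}-hs_{n_k}-D_i|\leq2h^{1/8}$ for all $i<k$. Let $\omega$ be the modulus of continuity of $G$ for the maximum norm. For large $N$ we obtain
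$$\mathbb{W}\left(|u_N-G(D)|>\omega(2h^{1/8})+3h^{1/8}\right)\leq Ce^{-ch^{-1/4}}.$$
We always have $|u_N-G(D)|\leq R+B$. By \eqref{wiener}, the quantity \eqref{goal} is at most
$$\left(\omega(2h^{1/8})+3h^{1/8}\right)^2+C(R+B)^2e^{-ch^{-1/4}}.$$
This tends to zero with $h$, because $R$ grows only polynomially in $1/h$. \qed

\end{document}
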